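# Hypervolume Regret of Optimistic Constrained Bayesian Optimization through Relative Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The COMBOO algorithm of Li, Zhang, Liu and Chen optimizes $m$ unknown objectives under unknown constraints. Its main guarantee is a high-probability bound of $O(m^2[\gamma_T T\ln T]^{1/2})$ on the cumulative hypervolume regret over a finite search space. We give a short, self-contained proof of this bound for the same algorithm, confidence parameter and success probability. One relative-error inequality handles the constraints and the objectives together, and a harmonic sum completes the argument. The proof needs neither a Lipschitz estimate nor the chain rule for information gain, and it avoids two invalid steps of the original analysis. The constant is explicit, and an example shows that its dependence on the domain size, the prior variance and the confidence level is necessary up to logarithmic factors.

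## 1 INTRODUCTION

An experimenter who screens a library of molecules wants good trade-offs among several properties, and can use only the molecules that pass every safety threshold. Progress is measured by the volume dominated by the feasible candidates tested so far. Li et al. (2025) proposed COMBOO for this task. Their Theorem 1 bounds the missing volume, summed over $T$ rounds.

Their proof passes through four auxiliary notions of regret. It imports a Lipschitz estimate from Golovin and Zhang (2020) and two expected-regret lemmas from Paria et al. (2020), which build on the information-gain analysis of Srinivas et al. (2010). We replace this chain by one observation. If the confidence intervals at a queried point are narrow compared with the distances of its values from their thresholds, then the point is feasible and its scalarized value is nearly optimal.

This note makes three **contributions**.

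1. We prove Theorem 1 of Li et al. (2025) from elementary Gaussian estimates and Ville's inequality. The whole proof is Appendix A.1.

2. We obtain an explicit bound that holds at all horizons simultaneously. It implies that the simple regret becomes exactly zero after finitely many rounds.

3. We show what the $O(\cdot)$ in the theorem has to hide. This example is not needed for the proof.

## 2 RELATED WORK

**Optimism under unknown constraints.** The algorithm and the theorem studied here are due to Li et al. (2025), the closest earlier work. The confidence bounds come from Srinivas et al. (2010). Xu et al. (2023) used optimistic feasible regions for a single objective.

**Random scalarizations.** Paria et al. (2020) analyzed UCB with random Lipschitz scalarizations. The hypervolume scalarization and its polar-coordinate identity, which we rederive, are due to Deng and Zhang (2019) and Golovin and Zhang (2020). Zhang (2024) relates the sampled directions to their average by uniform convergence. That work also shows that a continuous Pareto front can force simple regret $\Omega(T^{-1/(m-1)})$.

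**Finite search spaces.** Comparing a confidence width with a gap is the classical bandit argument (Auer et al., 2002). Averaging over the prior distribution of the gaps appears in Lai (1987) and Atsidakou et al. (2023). We borrow both ideas, together with the standard Chernoff argument for adapted sequences (Freedman, 1973). Recent finite-domain results on hypervolume (Shi, 2026; Gutowski et al., 2026) concern other algorithms and feedback models. We know of no other proof of the COMBOO bound.

## 3 PRELIMINARIES

### 3.1 Problem Statement

The search space $\mathcal X$ has $N$ points. The objectives are $F=(f_1,\dots,f_m)$, the constraints are $G=(g_1,\dots,g_c)$, and the feasible region is
$$\mathfrak F=\{x:g(x)\ge0\},\qquad\text{where } g=\min_{j}g_j .$$
Inequalities between vectors and the positive part $[\cdot]^+$ are taken coordinatewise.

Fix a reference point $z\in\mathbb R^m$. The constrained hypervolume of $A\subseteq\mathcal X$ is
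$$\mathcal{HV}(A)=\operatorname{vol}\{y\in\mathbb R^m: z\le y\le F(x)\text{ for some }x\in A\cap\mathfrak F\}.$$
This is the quantity in Eq. (6) of Li et al. (2025). Let $X_t=\{x_1,\dots,x_t\}$ be the set of queried points, with $X_0=\emptyset$. The simple and cumulative regrets are
$$r_t=\mathcal{HV}(\mathcal X)-\mathcal{HV}(X_t),\qquad \mathcal R_T=\sum_{t=1}^T r_t .$$
The sequence $r_t$ is nonincreasing.

### 3.2 Bayesian Optimization

Throughout, $h$ ranges over the $m+c$ functions. They are independent draws $h\sim\mathcal{GP}(0,k_h)$ with $k_h(x,x)\le1$. A query returns each function's value plus independent $\mathcal N(0,\sigma^2)$ noise. Probabilities refer to the prior, the noise and the algorithm's randomness.

Let $\kappa^2$ be the smallest nonzero prior variance $k_h(x,x)$, and let $\bar k$ be the largest. Thus $\kappa=1$ for unit-amplitude RBF, Matérn and Tanimoto kernels. We take $N\ge2$ and $\bar k>0$, since otherwise there is nothing to optimize.

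Write $\mu_{h,t}$ and $\sigma_{h,t}$ for the posterior mean and standard deviation after $t$ rounds. For $\delta\in(0,1)$, set
$$\beta_t=2\ln\frac{(m+c)N\pi^2t^2}{6\delta},\qquad u_{h,t}=\mu_{h,t-1}+\beta_t^{1/2}\sigma_{h,t-1}.$$

The maximum information gain $\gamma_T$ is the largest value of $\frac12\ln\det(I+\sigma^{-2}K)$, where $K$ is the Gram matrix of some $k_h$ at $T$ points, repetitions allowed. Repeating one point $T$ times gives the only property of $\gamma_T$ that the main proof uses:
$$\ln(1+T\bar k/\sigma^2)\le2\gamma_T. \tag{1}$$

The usual confidence lemma (Srinivas et al., 2010) holds with half of the failure probability to spare.

**Lemma 1** (Confidence bounds). *With probability at least $1-\delta/2$, for all $h$, $x$ and $t\ge1$,*
$$0\le u_{h,t}(x)-h(x)\le w_t(x):=2\beta_t^{1/2}\max_{h'}\sigma_{h',t-1}(x).$$

## 4 METHOD

**Scalarization.** For a unit vector $\theta$ with positive coordinates, let
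$$s_\theta(y)=\min_i\big([y_i/\theta_i]^+\big)^m .$$
This function is nondecreasing in $y$ and homogeneous of degree $m$. Let $c_m=\pi^{m/2}/(2^m\Gamma(m/2+1))$ be the volume of the positive part of the unit ball. The volume scale of the problem is
$$V=c_m\max_{x\in\mathcal X}\big\|[F(x)-z]^+\big\|^m .$$

**Algorithm 1** (COMBOO; Li et al., 2025). In round $t=1,2,\dots$:

1. Form $\mathfrak F_t=\{x:u_{g_j,t}(x)\ge0\text{ for all }j\}$. If it is empty, declare infeasibility and stop.
2. Draw a fresh direction $\theta_t$ uniformly from the positive part of the unit sphere.
3. Query a maximizer $x_t$ of $s_{\theta_t}(U_t(x))$ over $\mathfrak F_t$, where $U_t(x)=(u_{f_i,t}(x)-z_i)_{i\le m}$.

By convention, after a stop the data stay fixed and directions continue to be drawn.

**Relative errors.** The analysis measures the width $w_t(x)$ in units of the following quantity.

**Definition 4.1** (Margin). The margin $\Delta(x)$ is the smallest of these numbers, or $\infty$ if there are none:

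- $|f_i(x)-z_i|/m$, for each $i$ with $k_{f_i}(x,x)>0$;
- $-g(x)$, if $x$ is infeasible.

An error of at most $\eta\Delta(x)$, with $\eta<1$, cannot make an infeasible point look feasible. By homogeneity, it also inflates the scalarized value by a factor of at most $(1+\eta/m)^m\le e^\eta$, whatever the direction.

## 5 THEORETICAL RESULTS

All proofs are in Appendix A.

### 5.1 Results under Feasibility Assumption

**Theorem 1** (Cumulative HV regret bound). *With probability at least $1-\delta$, the following holds. If $\mathfrak F\ne\emptyset$, then Algorithm 1 never declares infeasibility, and for every $T\ge1$,*
$$\mathcal R_T\le2V\left(N+\ln\frac4\delta+\frac{46\,\sigma N}{\kappa\delta}\,m^2\sqrt{\beta_T\gamma_TT}\right). \tag{2}$$
*In particular, $\mathcal R_T=O(m^2[\gamma_TT\ln T]^{1/2})$ for $T\ge2$.*

*Remark.* The last assertion is Theorem 1 of Li et al. (2025). It follows from (2) because $\beta_T=\beta_1+4\ln T$ and $\gamma_T$ is bounded below by (1). Their $O(\cdot)$ likewise absorbs $\beta_1$, $N$, $\delta$ and $\sigma$, and §5.2 shows that $\kappa$ must enter too. The number of constraints appears only through $\beta_T$.

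Their $O(\cdot)$ also absorbs $V$. If $F-z\le B$ in every coordinate, then $V\le c_mB^mm^{m/2}$, which is the factor they treat as a constant in writing $c_mL\le O(m)$. This factor is at most $1$ under the normalization $B=2/5$ of Golovin and Zhang (2020). Without any normalization, Lemma 1 at $t=1$ gives the deterministic bound $V\le c_m(\sqrt{m\beta_1}+\|z\|)^m$.

**Corollary 1** (Finite convergence). *On the event of Theorem 1, $r_t=0$ for all sufficiently large $t$. Hence $\sup_T\mathcal R_T<\infty$.*

So if the $O(\cdot)$ is read as a statement about $T\to\infty$ along a run, it holds with an arbitrarily small constant.

### 5.2 Necessity of the Constant

The original proof suggests a constant that is logarithmic in $N/\delta$ and free of $\kappa$. No such bound holds at all horizons, because optimism can prefer a barely infeasible point for a long time.

**Proposition 1** (A long infeasible phase). *Let $N\ge2$, $\kappa\le1/2$ and $\delta\le1/100$. There is a model with these parameters, with $m=c=1$ and $\gamma_T\le\ln(1+T/\sigma^2)$, that has the following property. Whenever*
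$$\beta_T\,(1+T\kappa^2/\sigma^2)\le\big(N/(500\delta)\big)^2, \tag{3}$$
*with probability greater than $\delta$ we have $\mathfrak F\neq\emptyset$, $V\ge1$ and $\mathcal R_T\ge VT/2$.*

*Remark.* Take $\sigma=1$ and $Q=N/(\kappa\delta)$, and let $C$ be a large absolute constant. If $(N/\delta)^2\ge C\ln Q$, then $T=\lfloor Q^2/(C\ln Q)\rfloor$ satisfies (3), and $\beta_T,\gamma_T=O(\ln Q)$. A bound $\mathcal R_T\le KV\sqrt{\beta_T\gamma_TT}$ at confidence $1-\delta$ therefore requires $K=\Omega(Q/\ln^{3/2}Q)$. The factor $N/(\kappa\delta)$ in (2) is thus optimal up to logarithms.

*Remark.* Two steps of the original proof are invalid, and we use neither.

- The passage from Eq. (19) to Eq. (20) there bounds the best feasible queried value from below by the value at $x_t$. But $x_t$ may be infeasible, and it depends on the direction being averaged over.
- The functions $s_\theta$ are not Lipschitz uniformly in $\theta$. For $\theta=(\varepsilon,\sqrt{1-\varepsilon^2})$, the points $\theta$ and $(0,\theta_2)$ are at distance $\varepsilon$, while their scalarized values are $1$ and $0$.

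## 6 CONCLUSION

The regret bound for COMBOO follows from the monotonicity and homogeneity of the scalarization, once errors are measured relative to the margins. First visits cost at most $N$ in total, and repeated visits are controlled by a harmonic sum. Like the original Theorem 1, the result concerns finite search spaces. We make no claim about the continuous variant in Appendix C of Li et al. (2025).

## A PROOFS FOR FINITE DISCRETE SEARCH SPACE

### A.1 Proof of Theorem 1

Lemmas 1–3 are probability estimates for the posterior, the prior and the directions, respectively. Lemma 4 is the deterministic step.

*Proof of Lemma 1.* Given the data before round $t$, the value $h(x)$ is Gaussian with mean $\mu_{h,t-1}(x)$ and standard deviation $\sigma_{h,t-1}(x)$. It deviates by more than $\beta_t^{1/2}$ standard deviations with probability at most $\sqrt{2/(\pi\beta_t)}\,e^{-\beta_t/2}$. Since $\beta_t>3$, this is at most $\frac12e^{-\beta_t/2}$. Summing over $h$, $x$ and $t$ gives $\delta/2$. □

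**Lemma 2** (Margins). *Let $\Lambda=16m^2N/(\kappa\delta)$. With probability at least $1-\delta/4$, we have $\sum_x\Delta(x)^{-2}\le\Lambda^2$.*

*Proof.* Fix $x$ and $a>0$. A value $h(x)$ of nonzero variance has density at most $1/(2\kappa)$. So each objective in Definition 4.1 satisfies $\mathbb P(|f_i(x)-z_i|\le ma)\le ma/\kappa$.

Suppose $n$ constraints have nonzero variance at $x$; the others vanish there. With $p=\min(\frac12,\frac a{2\kappa})$, independence gives
$$\mathbb P(-a\le g(x)<0)\le(\tfrac12+p)^n-(\tfrac12)^n\le2p\le a/\kappa ,$$
where the middle step is convexity in $p\in[0,\frac12]$.

Hence $\mathbb P(\Delta(x)\le a)\le2m^2a/\kappa$, and
$$\mathbb P\Big(\sum_x\Delta(x)^{-2}>\Lambda^2\Big)\le\sum_x\mathbb E\min\Big(1,\frac1{\Lambda^2\Delta(x)^2}\Big)\le N\int_0^1\frac{2m^2}{\kappa\Lambda\sqrt v}\,dv=\frac\delta4 .\qquad\square$$

For $A\subseteq\mathcal X$, let $S_A(\theta)=c_m\max_{x\in A\cap\mathfrak F}s_\theta(F(x)-z)$, with $\max\emptyset=0$. The ray from $z$ in direction $\theta$ meets the box $\{z\le y\le F(x)\}$ in a segment of length $s_\theta(F(x)-z)^{1/m}$. This length is at most $\|[F(x)-z]^+\|$. Integration in polar coordinates therefore gives
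$$\mathcal{HV}(A)=\mathbb E_\theta S_A(\theta),\qquad 0\le S_A\le V. \tag{4}$$
Define the shortfall of the *earlier* queries in the *new* direction by
$$Z_t=\frac{S_{\mathcal X}(\theta_t)-S_{X_{t-1}}(\theta_t)}{V}\in[0,1].$$
If $V=0$, all regrets vanish and we read $0/0$ as $0$.

**Lemma 3** (Sampled directions). *With probability at least $1-\delta/4$, for all $T$,*
$$\mathcal R_T\le2V\Big(\ln\frac4\delta+\sum_{t=1}^TZ_t\Big).$$

*Proof.* Condition on $F$, $G$ and the first $t-1$ rounds. The direction $\theta_t$ is still uniform, so $Z_t$ has conditional mean $r_{t-1}/V$ by (4). Since $e^{-Z_t}\le1-Z_t/2$, the conditional mean of $e^{-Z_t}$ is at most $e^{-r_{t-1}/(2V)}$. Thus
$$M_T=\exp\sum_{t=1}^T\Big(\frac{r_{t-1}}{2V}-Z_t\Big)$$
is a nonnegative supermartingale with $M_0=1$. Ville's inequality (Ville, 1939) states that such a process satisfies $\mathbb P(\sup_TM_T\ge b)\le1/b$. Take $b=4/\delta$ and use $r_t\le r_{t-1}$. □

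**Lemma 4** (Relative error). *Suppose that $\mathfrak F\ne\emptyset$ and that the event of Lemma 1 holds. Then the algorithm never stops, and whenever $x_t\in X_{t-1}$,*
$$Z_t\le\eta_t:=w_t(x_t)/\Delta(x_t).$$

*Proof.* Lemma 1 gives $\mathfrak F\subseteq\mathfrak F_t$, so the algorithm never stops. We may assume $\eta_t<1$ and $Z_t>0$. Write $U=U_t(x_t)$ and $y=F(x_t)-z$. Since $U_t\ge F-z$ and $s_{\theta_t}$ is nondecreasing, the choice of $x_t$ gives
$$c_ms_{\theta_t}(U)\ge S_{\mathcal X}(\theta_t)>0 .$$
In particular, every $U_i$ is positive.

Since $x_t\in\mathfrak F_t$, we have $-g(x_t)\le w_t(x_t)<\Delta(x_t)$. By Definition 4.1, $x_t$ is feasible.

Next, $U_i\le y_i+\eta_t|y_i|/m$ for every $i$. This follows from Definition 4.1 if $f_i(x_t)$ has nonzero prior variance, and otherwise $U_i=y_i$. As $U_i>0$ and $\eta_t<1$, it forces $y_i>0$. Hence $U\le(1+\eta_t/m)y$.

By homogeneity, and because $x_t\in X_{t-1}\cap\mathfrak F$,
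$$S_{\mathcal X}(\theta_t)\le(1+\eta_t/m)^m\,c_ms_{\theta_t}(y)\le e^{\eta_t}S_{X_{t-1}}(\theta_t).$$
Therefore $Z_t\le(1-e^{-\eta_t})S_{\mathcal X}(\theta_t)/V\le\eta_t$. □

*Proof of Theorem 1.* The events of Lemmas 1–3 hold together with probability at least $1-\delta$. Assume that they hold and that $\mathfrak F\ne\emptyset$. Let $I$ be the set of rounds $t\le T$ with $x_t\in X_{t-1}$. At most $N$ rounds lie outside $I$.

After $n$ observations at $x$, each posterior variance at $x$ is at most $\bar k\sigma^2/(\sigma^2+n\bar k)$, because observations elsewhere can only lower it. By comparison with an integral and by (1),
$$\sum_{t\in I:\ x_t=x}w_t(x)^2\le4\beta_T\sum_{n=1}^T\frac{\bar k\sigma^2}{\sigma^2+n\bar k}\le4\sigma^2\beta_T\ln\Big(1+\frac{T\bar k}{\sigma^2}\Big)\le8\sigma^2\beta_T\gamma_T .$$
Divide by $\Delta(x)^2$ and sum over $x$. Lemma 2 gives $\sum_{t\in I}\eta_t^2\le8\sigma^2\Lambda^2\beta_T\gamma_T$. By Lemma 4 and Cauchy–Schwarz,
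$$\sum_{t=1}^TZ_t\le N+\sigma\Lambda\sqrt{8\beta_T\gamma_TT}.$$
Substituting into Lemma 3 and using $16\sqrt8<46$ proves (2). □

### A.2 Proof of Corollary 1

*Proof.* If $\mathfrak F=\emptyset$, every $r_t$ is zero. Otherwise (2) applies. A Gram matrix at $T$ points has rank at most $N$ and eigenvalues at most $T$, so $\gamma_T\le\frac N2\ln(1+T/\sigma^2)$. Hence $r_T\le\mathcal R_T/T\to0$. For given $F$ and $G$, the regret $r_T$ depends only on the subset $X_T$, so it takes finitely many values. It is therefore eventually zero. □

### A.3 Proof of Proposition 1

*Proof.* Let $\mathcal X=\{1,\dots,N\}$ and $z=0$. Take independent standard Gaussians $\xi\in\mathbb R$ and $\zeta=\rho(\cos\psi,\sin\psi)\in\mathbb R^2$, with $\psi\in[0,2\pi)$. Set
$$f(x)=\frac{N+x}{2N}\,\xi,\qquad g(x)=\kappa\rho\sin\Big(\psi-\frac{\pi x}N\Big).$$
Each $g(x)$ is the inner product of $\zeta$ with a fixed vector of length $\kappa$. So $f$ and $g$ are centered Gaussian processes, and their smallest standard deviation is $\kappa$. Both kernels have rank at most $2$, which gives $\gamma_T\le\ln(1+T/\sigma^2)$.

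Let $E_1$ be the event that $\xi\ge1$, $\rho\le2$, and $0<\pi j/N-\psi<75\pi\delta/N$ for some $j\in\{2,\dots,N\}$. These intervals for $\psi$ are disjoint, so
$$\mathbb P(E_1)\ge0.158\cdot0.864\cdot\frac{75\delta(N-1)}{2N}>2.5\,\delta .$$

Let $E_2$ be the event that $u_{h,t}(x)\ge h(x)+\beta_t^{-1/2}\sigma_{h,t-1}(x)$ for all $h$, $x$ and $t$. Each of these inequalities fails with probability at most
$$\tfrac12\exp\big(-\tfrac12(\beta_t^{1/2}-\beta_t^{-1/2})^2\big)\le\tfrac e2\,e^{-\beta_t/2}.$$
Summing shows that $E_2$ fails with probability at most $e\delta/2<1.4\,\delta$. Thus $\mathbb P(E_1\cap E_2)>\delta$.

On $E_1\cap E_2$ we have $\mathfrak F=\{1,\dots,j-1\}$, $V=\xi\ge1$ and $g(j)\ge-500\kappa\delta/N$. Up to round $T$, the posterior precision matrix of $\zeta$ is at most $(1+T\kappa^2/\sigma^2)I$. So (3) gives, for all $t\le T$,
$$u_{g,t}(j)\ge-\frac{500\kappa\delta}N+\frac{\kappa}{\sqrt{\beta_T(1+T\kappa^2/\sigma^2)}}\ge0 .$$
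Hence $j\in\mathfrak F_t$. Moreover, $u_{f,t}(x)=\frac{N+x}{2N}u_{f,t}(N)$ is positive and strictly increasing in $x$, since $u_{f,t}(N)\ge\xi$. The algorithm therefore picks $x_t\ge j$ in every round $t\le T$. All of these points are infeasible, so $r_t=f(j-1)\ge V/2$ throughout. □
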